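# Interpolation of noisy data by deep networks and the capacity of their graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single trigonometric polynomial of degree about $1/\eta$ can fit noisy values at $\eta$-separated points exactly, amplifying the noise by only a constant factor. We ask what degrees are needed when trigonometric polynomials are composed along a prescribed directed acyclic graph. The known sufficient condition, due to Mhaskar and Poggio, involves the hidden values of the unknown target function, and it fails when these values coincide. We give a condition involving only the observed data and the graph, and prove that its exponents are sharp for every graph with at least two sources. At noise level $\epsilon$, the least common degree of the non-source nodes is $\epsilon^{-1}\eta^{-\kappa}$, up to powers of $\log(1/\eta)$. For trees and layered graphs, $\kappa$ is given by minimum cuts in which each node is weighted by the depth that follows it. For $M$ random points and a graph of constant in-degree, nearly $M$ coefficients suffice, whereas a single polynomial needs about $M^2$.

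## 1 Introduction

In a regression problem one is given the values of an unknown function at finitely many points, corrupted by noise. A sufficiently large model reproduces these values exactly. One would like to know how large it must be in order to do so and still remain close to the target function everywhere. For polynomials, this question goes back to Erdős [4] and Szabados [11]. Mhaskar and Poggio [9] brought it to bear on over-parametrized networks. They showed that on the torus a degree of order $1/\eta$ suffices, where $\eta$ is the minimal separation of the data. The noise level does not enter this condition.

The paper [9] also treats deep networks in the sense of [8], that is, compositions along a directed acyclic graph (DAG). There the hypothesis concerns the separation of the values that the *target function* produces at each hidden node. These values cannot be observed, and they may be very close even when the data points are far apart. If two data points have the same hidden values but different labels, the network must carry, along with the signal, enough information to tell them apart. The graph limits how much can be carried.

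We address the following questions.

1. Can the hidden separations be replaced by characteristics of the observed data?
2. Which degrees are then necessary and sufficient, and how do they depend on the graph?
3. How do they depend on the noise level?
4. Are random data easier than the worst case?

Our answer to the first two is a cut condition: some node must be able to receive, from every set of sources, as many digits as are needed to name the inputs of those sources. The answer to the third is that the degrees grow like $1/\epsilon$. Thus, unlike a shallow network, a deep network has more difficulty in fitting small noise without amplifying it. For the fourth, we show that depth removes the cost of the closest pair of random points.

There is a large literature on memorization by ReLU and threshold networks (e.g., [10, 13, 14, 15, 16]), and the effect of bottlenecks on threshold networks is studied in [2]. These works concern layered architectures, and do not require the interpolant to stay uniformly close to a target. Recent bounds for general DAGs, such as [6], concern approximation and excess risk rather than exact fitting. We know of no earlier necessary and sufficient condition for the problem of [9].

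We borrow several ideas. The view of a real signal as a string of digits that is shifted along each edge comes from Avestimehr, Diggavi, and Tse [1], and is related to bit extraction [3]. Random linear network codes are due to Ho et al. [5]. The lower bound uses the method of Kolmogorov and Tikhomirov [7] for counting analytic functions. In contrast to [1], the digits that a node cannot resolve are not lost here. They can be amplified for the use of later nodes, and our code is designed to do so by affine operations.

Section 2 contains notation and background. The results for separated data are stated in Section 3, and the result for random data in Section 4. The proofs are given in Section 5.

## 2 Background

We fix the notation in Section 2.1, and recall the results of [9] in Section 2.2.

### 2.1 Notation

Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. We write $|\cdot|$ for the $\ell^\infty$ distance on $\mathbb T^d$ or $\mathbb R^d$, and $\|\cdot\|$ for the supremum norm. The minimal separation of a finite set $\mathcal P\subset\mathbb T^d$ is denoted by $\eta(\mathcal P)$, with the value $\pi$ for a singleton.

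The space $\mathbb H_N^d$ consists of the real trigonometric polynomials with frequencies $|\mathbf k|_2<N$, and $E_N(g)$ is the distance from $g$ to this space. We will use the inequalities of Bernstein and Jackson [12]:

$$\|\partial^\alpha T\|\le N^{|\alpha|_1}\|T\|\quad(T\in\mathbb H_N^d),\qquad E_N(g)\le c\,\mathrm{Lip}(g)/N. \tag{2.1}$$

Let $\mathcal G$ be a DAG with source set $\mathbf S$, non-source set $V$, and a single sink $v^*$. We assume that there are at least two sources, since a single source sees all the data. If there is an edge $w\to u$, then $w$ is a *child* of $u$. If there is a path of positive length from $w$ to $u$, then $w$ is *below* $u$.

A node $u\in V$ has $d(u)$ children, and $D=\max_{u\in V}d(u)$. A source $s$ reads its own block $(\mathbf x)_s$ of $d(s)$ coordinates of $\mathbf x\in\mathbb T^q$. For $S\subseteq\mathbf S$, let $q(S)=\sum_{s\in S}d(s)$, so that $q=q(\mathbf S)$.

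A *$\mathcal G$-function* is a family $f=\{f_u\}$ of continuous functions $f_u:\mathbb T^{d(u)}\to\mathbb R$. Its outputs are

$$f_s^*(\mathbf x)=f_s((\mathbf x)_s),\qquad f_u^*(\mathbf x)=f_u\big((f_w^*(\mathbf x))_{w\to u}\big),\qquad f^*=f^*_{v^*}.$$

As in [9], we put $\|f\|_{\mathcal G}=\sum_u\|f_u\|$. The class $\mathcal G\text{-}\mathbb H_{\mathbf N}$ consists of the $\mathcal G$-functions $T$ with $T_u\in\mathbb H_{N_u}^{d(u)}$ at every node.

The targets belong to the class $\mathcal F$ defined by $\|f_u\|\le1$ and $\mathrm{Lip}(f_u)\le L$ for all $u$. For $f\in\mathcal F$ and any $\mathcal G$-function $T$, the triangle inequality gives the *good propagation of error* [8]:

$$|f_u^*(\mathbf x)-T_u^*(\mathbf x)|\le\|f_u-T_u\|+L\max_{w\to u}|f_w^*(\mathbf x)-T_w^*(\mathbf x)|. \tag{2.2}$$

In particular, $\|f^*-T^*\|\le c\|f-T\|_{\mathcal G}$.

The training data consist of distinct points $\mathcal C=\{\mathbf x_j\}_{j=1}^M\subset\mathbb T^q$ and labels satisfying

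$$|y_j-f^*(\mathbf x_j)|\le\epsilon,\qquad 0<\epsilon\le1. \tag{2.3}$$

For a source $s$, let $\mathcal C_s=\{(\mathbf x)_s:\mathbf x\in\mathcal C\}$. The grid of $n^q$ points in $\mathbb T^q$ with spacing $2\pi/n$ is denoted by $\Gamma_n$.

**The constant convention.** *The letters $c,c_1,C$ stand for positive constants that may change from line to line. They may depend on $\mathcal G$, $L$, and the fixed parameters $\mathbf m$, $A$, $d$ of a statement. They never depend on $f$, $\epsilon$, or the data.*

### 2.2 Interpolation with a uniform error bound

The following is [9, Theorem 3.1].

**Theorem 2.1.** *Let $g$ be continuous on $\mathbb T^d$, let $\mathcal P=\{\mathbf p_j\}$ be a finite set of distinct points, and let $t_j\in\mathbb R$. If $N\ge C\eta(\mathcal P)^{-1}$, there is $T\in\mathbb H_N^d$ such that $T(\mathbf p_j)=t_j$ for all $j$, and*

$$\|g-T\|\le c\Big\{\max_j|t_j-g(\mathbf p_j)|+E_{N/2}(g)\Big\}.$$

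For $u\in V$, let $\mathcal C_u=\{(f_w^*(\mathbf x))_{w\to u}:\mathbf x\in\mathcal C\}$, where coinciding vectors count once [9, Remark 4.1]. The deep analogue [9, Theorem 4.1] asserts that degrees $N_u\ge C\eta(\mathcal C_u)^{-1}$ permit interpolation with

$$\|f-T\|_{\mathcal G}\le c\Big\{\epsilon+\sum_uE_{N_u/2}(f_u)\Big\}.$$

The proof applies Theorem 2.1 at each node. It is valid provided that data points with the same image in $\mathcal C_{v^*}$ have the same label, as happens for exact data.

## 3 Separated data

We begin with two examples on the graph with a sink and two sources, each source having two inputs. The first shows that the proviso just mentioned cannot be dropped.

**Example 3.1.** Let both sources evaluate $(a,b)\mapsto|a+b|/\pi$, where $|\cdot|$ is the distance to $0$ in $\mathbb T$, and let $\mathcal C=\Gamma_n$. Then $\eta(\mathcal C_u)\ge2/n$ at every node. A network with degrees at most $Cn$ has at most $cn^2$ coefficients. Its $n^4$ values on $\mathcal C$ are smooth functions of these coefficients. For large $n$, the label vectors that it can interpolate therefore form a set of measure zero. ∎

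The second example shows that the noise level must enter, even if the error is measured only at the output.

**Example 3.2.** Let $f^*(\mathbf x)=(\sin x_1+\sin x_3)/2$. Take the four points $(0,a,0,b)$ with $a,b\in\{0,\pi\}$, and the labels $\epsilon\cos a\cos b$. Suppose that

$$T^*(\mathbf x)=G(H_1(x_1,x_2),H_2(x_3,x_4))$$

interpolates these data, and that $\|f^*-T^*\|\le A\epsilon$. Suppose also that $G,H_1,H_2\in\mathbb H_N^2$ have norms at most $A$, and that $t=8A\epsilon\le1$.

Since $(\sin t)/2>2A\epsilon$, the intervals $H_i(0,\mathbb T)$ and $H_i(t,\mathbb T)$ are disjoint. By (2.1), every point of the first is within $ANt$ of the second. Hence the first has length at most $ANt$. The mixed difference of $G$ over the four data points now gives $4\epsilon\le AN^2(ANt)^2$. Thus $N\ge c\epsilon^{-1/4}$, although $M=4$ and $\eta(\mathcal C)=\pi$. ∎

We now define the quantity that governs the problem. Let $\mathbf m=(m_u)_{u\in V}$ be nonnegative numbers, called *gains*. The node $u$ will have degree about $\epsilon^{-1}\eta^{-m_u}$.

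Fix $v\in V$. A *profile* for $v$ assigns a number $b_u\ge0$ to every node $u$ below $v$, with $b_w\ge m_v$ whenever $w\to v$. For $S\subseteq\mathbf S$, put

$$\mathrm{cost}_S(b)=\sum_{s\in S}b_s+\sum_{u\in V}(b_u-a_u)_+,\qquad a_u=\Big(\min_{w\to u}b_w-m_u\Big)_+, \tag{3.1}$$

where both sums are restricted to nodes below $v$. The *capacity* from $S$ to $v$ is

$$\mathrm{cap}_v(S;\mathbf m)=\min_b\ \mathrm{cost}_S(b).$$

To interpret this, think of $b_u$ as the number of known digits, in base $1/\eta$, of the output of $u$ divided by $\epsilon$. Passing through $u$ loses $m_u$ digits of precision. So $a_u$ digits can be inferred from the children, and the others must be supplied. The capacity is the least number of digits to be supplied in order to know all that $v$ can resolve, given the inputs outside $S$.

The *deficiency* of $\mathbf m$ is

$$\Delta(\mathbf m)=\min_{v\in V}\ \max_{S\subseteq\mathbf S}\ \{q(S)-\mathrm{cap}_v(S;\mathbf m)\}.$$

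The empty set contributes $0$, so $\Delta(\mathbf m)\ge0$. We call $\mathbf m$ *admissible* if $\Delta(\mathbf m)=0$. This means that some $v\in V$ satisfies

$$q(S)\le\mathrm{cap}_v(S;\mathbf m)\qquad\text{for all }S\subseteq\mathbf S. \tag{3.2}$$

**Theorem 3.1.** *Let $\mathbf m$ be rational and admissible. Let $f\in\mathcal F$, let the labels satisfy (2.3), and let $0<\eta\le\eta(\mathcal C)$. Suppose that*

$$N_s\ge C\max\{\epsilon^{-1},\eta(\mathcal C_s)^{-1}\}\quad(s\in\mathbf S),\qquad N_u\ge C\epsilon^{-1}\eta^{-m_u}\log(2\pi/\eta)\quad(u\in V). \tag{3.3}$$

*Then there is $T\in\mathcal G\text{-}\mathbb H_{\mathbf N}$ such that*

$$T^*(\mathbf x_j)=y_j,\quad j=1,\dots,M,\qquad\text{(Zero training error)} \tag{3.4}$$

*and*

$$\|f-T\|_{\mathcal G}\le c\epsilon.\qquad\text{(Good generalization error)} \tag{3.5}$$

No hidden value of $f$ appears in (3.3). The next theorem shows that admissibility is necessary. It assumes only that the constituents are bounded, and places no restriction on the degrees of the sources.

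**Theorem 3.2.** *Let $A\ge1$, $0\le m_u\le A$, $n\ge2$, $\tau>0$, and $\epsilon\ge\tau n^{-A}$. Consider the $\mathcal G$-functions $T$ such that $\|T_u\|\le A\tau$ at every node, and $T_u$ is a trigonometric polynomial of degree less than $A\tau^{-1}n^{m_u}$ for every $u\in V$.*

*Let $F:\Gamma_n\to\mathbb R$. The number of sign vectors $\sigma\in\{-1,1\}^{\Gamma_n}$ for which some such $T$ satisfies $T^*=F+\epsilon\sigma$ on $\Gamma_n$ is at most*

$$\exp\Big(c\,n^{\,q-\min(\Delta(\mathbf m),1)}(\log n)^{D+1}\Big), \tag{3.6}$$

*where $c$ depends only on $\mathcal G$ and $A$.*

There are $2^{n^q}$ sign vectors. Hence, if $\mathbf m$ is not admissible, interpolation fails for all but an exponentially small fraction of them when $n$ is large.

For positive gains, let $\kappa(\mathbf m)$ be the least $\lambda$ such that $\lambda\mathbf m$ is admissible. By Proposition 3.1(a) below,

$$\kappa(\mathbf m)=\min_{v\in V}\ \max_{S\ne\emptyset}\ \frac{q(S)}{\mathrm{cap}_v(S;\mathbf m)}. \tag{3.7}$$

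We write $\kappa$ for its value when $m_u=1$ for all $u$, and $\theta$ for its value when $m_u=q/d(u)$ for all $u$.

**Corollary 3.1.** *Fix a sufficiently large constant in (3.5).*

*(a) Let $N^*(\eta,\epsilon)$ be the infimum of the numbers $N$ with the following property. For every $f\in\mathcal F$, every $\mathcal C$ with $\eta(\mathcal C)\ge\eta$, and all labels satisfying (2.3), some network of trigonometric polynomials with $N_u=N$ for all $u\in V$ satisfies (3.4) and (3.5). Then for $\eta\le c$ and $0<\epsilon\le1$,*

$$c_1\,\frac{\epsilon^{-1}\eta^{-\kappa}}{(\log(1/\eta))^{(D+1)\kappa}}\le N^*(\eta,\epsilon)\le C\,\epsilon^{-1}\eta^{-\kappa}\log(1/\eta).$$

*(b) Fix any $f\in\mathcal F$ and any $\epsilon\in(0,1]$. Let $\mathcal C=\Gamma_n$ and $M=n^q$. Among the $\mathbf N$ for which (3.4) and (3.5) can be achieved for all labels satisfying (2.3), the least number of coefficients $\sum_u\dim\mathbb H_{N_u}^{d(u)}$ is $M^{\theta+o(1)}$ as $n\to\infty$.*

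For the usual architectures, the capacity is a weighted minimum cut.

**Proposition 3.1.** *(a) The minimum defining $\mathrm{cap}_v(S;\mathbf m)$ is attained, is homogeneous of degree one in $\mathbf m$, and is rational for rational $\mathbf m$. It is $0$ if no source in $S$ is below $v$. Otherwise it lies between $m_v$ and $d(v)m_v$.*

*(b) Let $m_v>0$. Suppose that for each $u$ below $v$, the sum $\ell(u)=m_{u_1}+\dots+m_{u_k}$ is the same for all paths $u\to u_1\to\dots\to u_k=v$. Then*

$$\mathrm{cap}_v(S;\mathbf m)=\min_Z\sum_{u\in Z}\ell(u),$$

*where $Z$ ranges over the sets of nodes below $v$ that meet every path from $S$ to $v$.*

**Example 3.3.** Let $\mathcal G$ be a tree whose sink has at least two children, and let $q_w$ be the number of variables that reach the node $w$. Only $v=v^*$ can satisfy (3.2). By Proposition 3.1(b), $\mathbf m$ is admissible exactly when $q_w\le\ell(w)$ for all $w\ne v^*$. Hence

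$$\kappa=\max_{w\to v^*}q_w.$$

For a binary tree, $\theta=2\kappa/q$. Thus $M^{1+o(1)}$ coefficients suffice on the grid if and only if the sink splits the variables evenly. A chain that absorbs one variable at a time needs $M^{2-2/q+o(1)}$ coefficients. ∎

**Example 3.4.** Let $\mathcal G$ consist of fully connected layers of widths $k_0,\dots,k_H$, where $k_H=1$ and each of the $k_0$ sources reads $q/k_0$ variables. A set $Z$ as in Proposition 3.1(b) contains either $S$ or a whole intermediate layer. Therefore

$$\kappa=\frac{q}{\max_{1\le h\le H}\ \min_{0\le l<h}\ (h-l)k_l}.$$

A layer of width $k$ that lies $j$ levels below $v$ counts as a layer of width $jk$. For instance, two sources joined directly by the sink give $\kappa=q/2$. Inserting $H-1$ layers of width $2H$ above them reduces this to $q/(2H)$. ∎

**Remark 3.1.** The node $v$ in (3.2) is where our construction stores the noise. If the last layers in Example 3.4 are narrow, the best such node is not the sink.

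**Remark 3.2.** The lower bound in Corollary 3.1(a) is obtained with $f=0$. It therefore persists if terms $E_{N_u/2}(f_u)$ are added to the right side of (3.5), as in [9]. For fixed $\epsilon$, Theorem 3.2 with $\tau=1$ shows that the exponents of $\eta$ are sharp for every target.

## 4 Random data

On a grid, each source sees the same input for many data points. With random data, a single source can distinguish all the points, and the difficulty comes instead from close pairs.

For $M$ independent uniform points, the birthday problem gives $\eta(\mathcal C)\le cM^{-2/q}$ with probability at least $1/2$. Take $f^*=0$, and put the labels $\epsilon$ and $-\epsilon$ on the closest pair. By (2.1), an interpolant in $\mathbb H_N^q$ of norm at most $c\epsilon$ then requires $\dim\mathbb H_N^q\ge c_1M^2$. The condition $N_s\ge C\eta(\mathcal C_s)^{-1}$ costs just as many coefficients at a source. A deep network can avoid this cost.

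**Theorem 4.1.** *Let $s$ be a source and $M\ge2$. Let $\mathbf x_1,\dots,\mathbf x_M$ be independent, and let each $(\mathbf x_j)_s$ have a density bounded by $A$. With probability at least $1-c/\log M$, the following holds simultaneously for all $f\in\mathcal F$, all $\epsilon\in(0,1]$, and all labels satisfying (2.3). If*

$$N_u\ge C\epsilon^{-1}M^{1/d(s)}(\log M)^2$$

*at every node, then some $T\in\mathcal G\text{-}\mathbb H_{\mathbf N}$ satisfies (3.4) and (3.5).*

**Remark 4.1.** If no node has more than $d(s)$ inputs, the number of coefficients needed is at most $c\epsilon^{-d(s)}M(\log M)^{2d(s)}$. For fixed $\epsilon$ this is optimal up to logarithms, since the argument of Example 3.1 shows that at least $M$ coefficients are necessary.

## 5 Proofs

### 5.1 Preliminary results

The first lemma lets a node act as a different affine function on each of many small cubes.

**Lemma 5.1.** *Let $g$ be $L$-Lipschitz on $\mathbb T^d$, let $0<h\le\epsilon\le1$, and let $r\ge2$ be an integer. Let the cubes $\mathbf p+[-h/2,h/2)^d\subset(-\pi,\pi)^d$, $\mathbf p\in\mathcal P$, be disjoint. On each cube, let an affine function $\lambda_{\mathbf p}$ satisfy $|\lambda_{\mathbf p}-g|\le A\epsilon$. Then there is $T\in\mathbb H^d_{cr/h}$ such that*

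$$\|T-g\|\le c\epsilon,\qquad |T(\mathbf y)-\lambda_{\mathbf p}(\mathbf y)|\le c2^{-r}\epsilon\quad\text{for }|\mathbf y-\mathbf p|\le h/4.$$

*The constants do not depend on $r$ or $h$.*

*Proof.* Let $F$ be the periodic function equal to $\lambda_{\mathbf p}$ on each cube, and to $g$ elsewhere. Let $k$ be the probability density on $\mathbb R$ proportional to $(\sin(8t/h)/(8t/h))^{2r}$, and put $K(\mathbf t)=\prod_{i=1}^dk(t_i)$. Since

$$\int_{\mathbb R}\Big(\frac{\sin t}{t}\Big)^{2r}dt\ge\frac c{\sqrt r},\qquad\int_{|t|\ge2}(1+|t|)\,t^{-2r}dt\le c4^{-r},$$

we have

$$\int_{|\mathbf t|\ge h/4}(1+|\mathbf t|/h)K(\mathbf t)\,d\mathbf t\le c2^{-r}. \tag{5.1}$$

Put $T(\mathbf y)=\int_{\mathbb R^d}F(\mathbf y-\mathbf t)K(\mathbf t)\,d\mathbf t$. The Fourier transform of $k$ vanishes outside $[-16r/h,16r/h]$, so $T\in\mathbb H^d_{cr/h}$. Also,

$$|F(\mathbf y-\mathbf t)-F(\mathbf y)|\le2A\epsilon+L|\mathbf t|\le c\epsilon(1+|\mathbf t|/h).$$

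With (5.1), this gives $\|T-F\|\le c\epsilon$, and hence the first estimate.

If $|\mathbf y-\mathbf p|\le h/4$, then $F(\mathbf y-\mathbf t)-F(\mathbf y)$ is odd in $\mathbf t$ on the region $|\mathbf t|<h/4$. This region contributes nothing to $T(\mathbf y)-F(\mathbf y)$, and (5.1) gives the second estimate. ∎

The second lemma lets any chosen node control the final output exactly, by a small change in its own output.

**Lemma 5.2.** *Let $f\in\mathcal F$, let $v\ne v^*$ be any node, and let $0<\rho\le\epsilon$. Suppose that functions $T_u$ with $\|f_u-T_u\|\le A\epsilon$ are given at the nodes below $v$. At the remaining nodes $u\ne v$, one can choose $T_u\in\mathbb H^{d(u)}_{c/\rho}$ with $\|f_u-T_u\|\le c\epsilon$ so that the following holds.*

*Let $\mathbf x\in\mathbb T^q$ and $|y-f^*(\mathbf x)|\le\epsilon$. Let $I$ be a closed interval of length $2\rho$, all of whose points are within $A\epsilon$ of $f_v^*(\mathbf x)$. Then for some $t\in I$, the network has output $y$ at $\mathbf x$ when the output of $v$ is set to $t$.*

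*Proof.* By (2.1), choose $P_u\in\mathbb H^{d(u)}_{1/\epsilon}$ with $\|f_u-P_u\|\le c\epsilon$. Fix a path $v=v_0\to\dots\to v_k=v^*$, and let $\nu=\lceil\pi/\rho\rceil$. Put $T_u=P_u$ at the remaining nodes off the path. For $1\le i\le k$, put

$$T_{v_i}(\mathbf y)=P_{v_i}(\mathbf y)+A_i\epsilon\sin(\nu y_{v_{i-1}}),$$

where $y_{v_{i-1}}$ is the input coming from $v_{i-1}$.

We choose the constants $A_i$ inductively. Suppose that as $t$ runs over $I$, the output of $v_{i-1}$ covers an interval of length $2\rho$. This is true for $i=1$. Then the sine at $v_i$ takes both of the values $\pm1$.

By (2.2), the term $P_{v_i}$ stays within $c_i\epsilon$ of $f^*_{v_i}(\mathbf x)$ for all $t\in I$. The constant $c_i$ does not involve $A_i,\dots,A_k$, since none of $v_i,\dots,v_k$ is below $v_i$. Take $A_i=c_i+1$. By the intermediate value theorem, the output of $v_i$ covers the interval $f_{v_i}^*(\mathbf x)+[-\epsilon,\epsilon]$, whose length is at least $2\rho$. The case $i=k$ is the assertion. ∎

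The third lemma provides the code. For a Laurent series $z$ in $X$, let $[z]$ be the result of deleting its negative powers.

**Lemma 5.3.** *Let $\boldsymbol\mu=(\mu_u)$ be integer gains and $k_s$ positive integers. Suppose that $v\in V$ satisfies*

$$k(S):=\sum_{s\in S}k_s\le\mathrm{cap}_v(S;\boldsymbol\mu)\qquad\text{for all }S\subseteq\mathbf S.$$

*Then there are polynomials $\beta_{s,i},\gamma_{wu}\in\mathbb Z[X]$ with the following property. For $\xi\in\prod_s\mathbb Z^{k_s}$, define at the nodes below $v$*

$$z_s=\sum_{i=1}^{k_s}\xi_{s,i}\beta_{s,i},\qquad z_u=\Big[X^{-\mu_u}\sum_{w\to u}\gamma_{wu}z_w\Big]. \tag{5.2}$$

*Then the linear map $\xi\mapsto(z_w\bmod X^{\mu_v})_{w\to v}$ is injective.*

*Proof.* By Proposition 3.1(a), all the sources are below $v$. List the nodes below $v$ with children before parents. Let $J_u$ be $\mu_v$ plus the sum of the gains of the non-source nodes listed after $u$. Then $J_w\ge J_u+\mu_u$ for every edge $w\to u$ between listed nodes. Put $K=\prod_u(J_u+1)$, and choose a prime $p>2^{|\mathbf S|}K+1$.

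We first work over $\mathbb F_p$. Let all $\beta_{s,i}$ and $\gamma_{wu}$ be power series with independent, uniformly distributed coefficients. Write $\mathrm{ord}\,z$ for the least exponent occurring in $z$, with $\mathrm{ord}\,0=\infty$.

Fix $\xi\ne0$, and let $S=\{s:\xi_s\ne0\}$. If $\xi$ is in the kernel, then the numbers $\min(\mathrm{ord}\,z_u,J_u)$ form a profile for $v$. There are at most $K$ possibilities for this profile. Fix one of them, $b$. We bound its probability one node at a time, conditioning on choices at the earlier nodes that agree with $b$.

For $s\in S$, the series $z_s$ is uniformly distributed. Hence $\mathrm{ord}\,z_s\ge b_s$ with probability $p^{-b_s}$.

For $u\in V$, we claim that $\mathrm{ord}\,z_u\ge b_u$ has conditional probability at most $p^{-(b_u-a_u)_+}$. There is nothing to prove unless $a_u<b_u$. In that case, a child $w$ with the least $b_w$ satisfies

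$$b_w<b_u+\mu_u\le J_w.$$

Its order is therefore exactly $b_w$, and no child has a smaller order. Consequently the sum in (5.2) is uniformly distributed on $X^{b_w}\mathbb F_p[[X]]$, and $z_u$ is uniformly distributed on $X^{a_u}\mathbb F_p[[X]]$. This proves the claim.

Thus $b$ has probability at most $p^{-\mathrm{cost}_S(b)}\le p^{-k(S)}$. At most $p^{k(S)}$ vectors $\xi$ give the set $S$. So the expected number of nonzero vectors in the kernel is at most $2^{|\mathbf S|}K<p-1$. A nontrivial kernel has at least $p-1$ nonzero vectors, so some choice gives an injective map.

This map involves only finitely many coefficients of the series. Truncate the series, and lift their coefficients to $\mathbb Z$. The resulting integer matrix has full column rank modulo $p$, and hence over $\mathbb Q$. ∎

### 5.2 Proof of Proposition 3.1

(a) The set of profiles is a finite union of closed polyhedra, on each of which the cost is affine and nonnegative. Attainment and rationality follow from linear programming. Homogeneity follows by scaling $b$.

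If no source in $S$ is below $v$, choose a profile with $b_w\ge b_u+m_u$ on every edge $w\to u$ below $v$. Its cost is $0$.

Otherwise, let $b$ be any profile, and let $e_u$ be the contribution of $u$ to (3.1). Then $b_s=e_s$ for $s\in S$, and on each edge $w\to u$ below $v$,

$$b_u\le(b_w-m_u)_++e_u. \tag{5.3}$$

Summing along a path from $S$ to a child of $v$ gives $\mathrm{cost}_S(b)\ge m_v$. The profile equal to $m_v$ on the children of $v$, and to $0$ elsewhere, has cost at most $d(v)m_v$.

(b) Given $Z$, let $U$ be the set of nodes below $v$ that can be reached from $S$ by a path with no node in $Z$. Paths of length zero are allowed. Put $b_u=0$ on $U$, and $b_u=\ell(u)$ elsewhere. No child of $v$ lies in $U$, so $b$ is a profile.

The nodes of $U$ cost nothing. A non-source node $u\notin U\cup Z$ has no child in $U$, so that $a_u=\ell(u)=b_u$. A source outside $U\cup Z$ is not in $S$. Hence $\mathrm{cost}_S(b)\le\sum_{u\in Z}\ell(u)$.

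Conversely, given a profile $b$, put $\phi_u=\min(1,b_u/\ell(u))$. On an edge $w\to u$ below $v$ we have $\ell(w)=\ell(u)+m_u$, so (5.3) gives

$$\phi_u\le\phi_w+e_u/\ell(u).$$

Also, $\phi_s\le e_s/\ell(s)$ for $s\in S$, and $\phi_w=1$ for $w\to v$. For $0<t\le1$, let

$$Z_t=\{u:\ \phi_u-e_u/\ell(u)<t\le\phi_u\}.$$

On any path from $S$ to $v$, the first node with $\phi_u\ge t$ belongs to $Z_t$. Moreover,

$$\int_0^1\sum_{u\in Z_t}\ell(u)\,dt\le\sum_ue_u=\mathrm{cost}_S(b).$$

Hence some $Z_t$ has weight at most $\mathrm{cost}_S(b)$. ∎

### 5.3 Proofs of the theorems in Section 3

**Proof of Theorem 3.1.** Let $v$ satisfy (3.2). Each node below $v$ will output a rounded value of the signal, followed by the digits of a codeword.

*Step 1: the intended outputs.* Let $Q$ be a common denominator of the gains. By homogeneity, Lemma 5.3 applies with $\mu_u=Qm_u$ and $k_s=Qd(s)$. The resulting code depends only on $\mathcal G$ and $\mathbf m$.

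Let $n=\lceil(2\pi/\eta)^{1/Q}\rceil$. Divide each $\mathbb T^{d(s)}$ into $n^{k_s}$ half-open cubes of side $2\pi/n^Q\le\eta$, and label them by $\{0,\dots,n-1\}^{k_s}$. The labels of the cubes containing the blocks of $\mathbf x\in\mathcal C$ form a vector $\xi(\mathbf x)$. Different data points have different vectors.

The polynomials $z_u=z_u(\mathbf x)$ in (5.2) have integer coefficients of modulus at most $c_1n$. Choose an integer $B\le cn$ with $c_1n/(B-1)\le1/8$, and write

$$\langle z\rangle=B^{-1}z(1/B).$$

For integer polynomials with coefficients bounded by $c_1n$, we have $|\langle z\rangle|\le1/8$. Among such polynomials, $\langle z\rangle$ determines $z$, because the digits have modulus less than $B/2$.

For $\mathbf x\in\mathcal C$, define $g_u\in\epsilon\mathbb Z\cap[-1,1]$ recursively. Let $g_s$ be $f_s((\mathbf x)_s)$, and let $g_u$ be $f_u((g_w)_{w\to u})$, each rounded toward zero to a multiple of $\epsilon$. The intended output of a node $u$ below $v$ is

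$$o_u=g_u+\epsilon\langle z_u\rangle.$$

*Step 2: the intended maps are affine on small cubes.* Let $u\in V$ be below $v$ or equal to $v$, and put $h_u=\epsilon B^{-\mu_u}$. For each child $w$, write $z_w=z_w'+X^{\mu_u}z_w''$ with $\deg z_w'<\mu_u$. Then

$$o_w=p_w+h_u\langle z_w''\rangle,\qquad p_w=g_w+\epsilon\langle z_w'\rangle\in h_u\mathbb Z\cap[-9/8,9/8]. \tag{5.4}$$

Thus the vector $(o_w)_{w\to u}$ is within $h_u/8$ of the lattice point $\mathbf p=(p_w)_{w\to u}$. The number $p_w$ determines $g_w$, which is the nearest multiple of $\epsilon$, and hence it determines $z_w'$.

If $u$ is below $v$, then (5.2) gives

$$z_u=\zeta+\sum_w\gamma_{wu}z_w'',\qquad \zeta=\Big[X^{-\mu_u}\sum_w\gamma_{wu}z_w'\Big].$$

Both $\zeta$ and $g_u$ are determined by $\mathbf p$. Therefore $o_u=\lambda_{\mathbf p}((o_w)_{w\to u})$, where

$$\lambda_{\mathbf p}(\mathbf y)=g_u+\epsilon\langle\zeta\rangle+B^{\mu_u}\sum_{w\to u}\gamma_{wu}(1/B)\,(y_w-p_w). \tag{5.5}$$

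On the cube of side $h_u$ centered at $\mathbf p$, the last two terms are at most $c\epsilon$ in modulus, and $|g_u-f_u(\mathbf y)|\le(1+L)\epsilon$. So $|\lambda_{\mathbf p}-f_u|\le c\epsilon$ there. By (5.4), the half-open cubes belonging to different $\mathbf p$ are disjoint and lie in $(-\pi,\pi)^{d(u)}$.

*Step 3: the polynomials below $v$.* At a source, $o_s$ depends only on $(\mathbf x)_s$ and is within $2\epsilon$ of $f_s((\mathbf x)_s)$. Theorem 2.1, (2.1), and (3.3) give $T_s\in\mathbb H_{N_s}^{d(s)}$ that takes exactly these values, with $\|f_s-T_s\|\le c\epsilon$.

At every other node $u$ below $v$, apply Lemma 5.1 to $f_u$ and the functions (5.5), with a common $r$. This gives $T_u$ with $\|f_u-T_u\|\le c\epsilon$.

Let $\delta_u=\max_{\mathbf x\in\mathcal C}|T_u^*(\mathbf x)-o_u(\mathbf x)|$, so that $\delta_s=0$. If $\delta_w\le h_u/8$ for all children $w$ of $u$, the actual input of $u$ is within $h_u/4$ of $\mathbf p$. In that case,

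$$\delta_u\le c2^{-r}\epsilon+cB^{\mu_u}\max_{w\to u}\delta_w.$$

With $J=\sum_{u\in V}\mu_u$, this recursion yields $\delta_u\le C2^{-r}B^J\epsilon$. Choose $r\le c\log B$ so large that this bound is at most $\epsilon B^{-J}/8$. Then the condition on the children holds at every stage, by induction. It also holds for the children of $v$.

The degree of $T_u$ is at most

$$cr/h_u\le c\,\epsilon^{-1}\eta^{-m_u}\log(2\pi/\eta),$$

as permitted by (3.3).

*Step 4: storing the noise at $v$.* By Lemma 5.3, different data points give different tuples $(z_w')_{w\to v}$. By Step 2, they give different lattice points $\mathbf p\in h_v\mathbb Z^{d(v)}$. The actual inputs $\mathbf a_j=(T_w^*(\mathbf x_j))_{w\to v}$ are within $h_v/4$ of these points, and lie in $[-11/8,11/8]^{d(v)}$. They are therefore $h_v/2$-separated in $\mathbb T^{d(v)}$.

If $v=v^*$, put $t_j=y_j$. Otherwise, apply Lemma 5.2 with $\rho=\epsilon$ to define the remaining constituents. It supplies numbers $t_j\in f_v^*(\mathbf x_j)+[-\epsilon,\epsilon]$ such that the output $t_j$ at $v$ produces the final output $y_j$.

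In either case, (2.2) gives $|t_j-f_v(\mathbf a_j)|\le c\epsilon$. Theorem 2.1 and (2.1) now yield $T_v\in\mathbb H^{d(v)}_{C/h_v}$ with $T_v(\mathbf a_j)=t_j$ and $\|f_v-T_v\|\le c\epsilon$. This proves (3.4) and (3.5). ∎

**Proof of Theorem 3.2.** In this proof, the constants depend only on $\mathcal G$ and $A$. Write $\Delta=\Delta(\mathbf m)$.

Put $R_s=T_s/\tau$ at the sources, and $R_u(\mathbf y)=T_u(\tau\mathbf y)/\tau$ for $u\in V$ and $\mathbf y\in\mathbb R^{d(u)}$. The outputs of this rescaled network are $R_u^*=T_u^*/\tau\in[-A,A]$. By (2.1),

$$|\partial^\alpha R_u|\le A(An^{m_u})^{|\alpha|_1},\qquad u\in V. \tag{5.6}$$

*Step 1: each node is evaluated on few cubes.* Fix $v\in V$. Choose $S$ and a profile $b$ with $q(S)-\mathrm{cost}_S(b)\ge\Delta$. For $\mathbf x\in\Gamma_n$, record the blocks $(\mathbf x)_s$ with $s\notin S$, and the integers $i_u=\lfloor n^{b_u}R_u^*(\mathbf x)\rfloor$ for $u$ below $v$.

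We count the records, taking children before parents. There are $n^{q-q(S)}$ choices for the blocks, and these determine $i_s$ for $s\notin S$. For $s\in S$ there are at most $cn^{b_s}$ choices of $i_s$.

For $u\in V$, by (5.6), the integers recorded at the children confine $R_u^*(\mathbf x)$ to an interval of length at most

$$\min\big(2A,\ cn^{m_u-\min_wb_w}\big)\le cn^{-a_u}.$$

This leaves at most $cn^{(b_u-a_u)_+}$ choices of $i_u$. In total there are at most $cn^{q-q(S)+\mathrm{cost}_S(b)}\le cn^{q-\Delta}$ records.

A record determines the input of $v$ to within $n^{-m_v}$. Hence, as $\mathbf x$ runs over $\Gamma_n$, this input visits at most $cn^{q-\Delta}$ cubes of the lattice $n^{-m_v}\mathbb Z^{d(v)}$.

*Step 2: a short description of the network.* Let $\delta=n^{-K}$, where the constant $K$ is chosen below. On a visited cube with corner $\mathbf y_0$, expand $R_v$ in the variables $n^{m_v}(\mathbf y-\mathbf y_0)\in[0,1]^{d(v)}$.

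By (5.6), the Taylor polynomial of total degree less than $k$ has error at most $A(DA)^k/k!$. This is at most $\delta$ for some $k\le c\log n$. The polynomial has at most $k^D$ coefficients, each bounded by $Ae^{DA}$. Rounding them to multiples of $\delta/k^D$ leaves a total error of at most $2\delta$. There are at most $cn^{AD}$ possible cubes. So a cube together with its rounded polynomial has at most $\exp(c(\log n)^{D+1})$ possibilities.

Describe the network by listing, for every $v\in V$, the visited cubes and their rounded polynomials. Add the $n^{d(s)}$ grid values of every $R_s$, rounded to multiples of $\delta$. Since there are at least two sources, $d(s)\le q-1$. Thus the number of descriptions is bounded by (3.6).

*Step 3: the description determines the signs.* Let $R$ and $\tilde R$ have the same description. Then $|R_s^*-\tilde R_s^*|\le2\delta$ on $\Gamma_n$, and $|R_v-\tilde R_v|\le4\delta$ on the visited cubes. By (5.6), on $\Gamma_n$ we have

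$$|R_v^*-\tilde R_v^*|\le4\delta+cn^A\max_{w\to v}|R_w^*-\tilde R_w^*|.$$

The final outputs therefore differ by at most $c\,n^{A|V|-K}$. For large $K$, this is less than $2n^{-A}\le2\epsilon/\tau$. Hence the two networks cannot realize different sign vectors. ∎

**Proof of Corollary 3.1.** By Proposition 3.1(a), $\kappa$ and $\theta$ are positive rational numbers, and $\theta\ge1$. The upper bounds follow from Theorem 3.1 with $m_u=\kappa$ in (a), and with $m_u=\theta q/d(u)$ in (b). In (b), the sources contribute only $O(M)$ coefficients.

For the lower bounds, let $\mathbf m$ be positive. By (3.7), every $v$ has a nonempty $S$ with $\mathrm{cap}_v(S;\mathbf m)\le q(S)/\kappa(\mathbf m)$. Since $q(S)\ge1$, homogeneity gives

$$\Delta(\lambda\mathbf m)\ge1-\lambda/\kappa(\mathbf m),\qquad0\le\lambda\le\kappa(\mathbf m). \tag{5.7}$$

(a) Let $N$ have the stated property. Put $n=\lfloor2\pi/\eta\rfloor$, and define $\lambda$ by $n^\lambda=\max(1,\epsilon N)$. If $\lambda\ge\kappa$, there is nothing to prove.

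Otherwise, take $f=0$ and $\mathcal C=\Gamma_n$. Every sign vector is realized by a network whose constituents have norms at most $c\epsilon$. Theorem 3.2 with $\tau=\epsilon$, together with (5.7), gives

$$n^q\le c\,n^{q-1+\lambda/\kappa}(\log n)^{D+1}.$$

Thus $n^\lambda\ge c\,n^\kappa(\log n)^{-(D+1)\kappa}$. For large $n$ the right side exceeds $1$, so that $n^\lambda=\epsilon N$.

(b) Let $0<\theta'<\theta$. A network with at most $M^{\theta'}$ coefficients has $N_u\le cn^{\theta'q/d(u)}$. By (5.7), these gains have positive deficiency. By (3.5), the constituents are bounded. Theorem 3.2 with $\tau=1$ and $F=f^*$ shows that, for large $n$, some labels cannot be interpolated. ∎

### 5.4 Proof of the theorem in Section 4

The source $s$ will store the noise at a very small amplitude, and the nodes above it will amplify the result. We may assume that $M$ is large. Write $d=d(s)$ and $\mathbf p_j=(\mathbf x_j)_s$, and put

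$$h=(M\log M)^{-1/d},\qquad\sigma=d-1/\log M.$$

Call $i\ne j$ a *neighbor* of $j$ if $|\mathbf p_i-\mathbf p_j|<h$. Let $W_j$ be the product of $2h/|\mathbf p_i-\mathbf p_j|$ over the neighbors of $j$. Conditioning on $\mathbf p_j$ and using independence, we obtain

$$\mathbb E\,W_j^\sigma\le\Big(1+A\int_{|\mathbf t|<h}(2h/|\mathbf t|)^\sigma d\mathbf t\Big)^M\le\Big(1+\frac{ch^d}{d-\sigma}\Big)^M\le c.$$

By Markov's inequality, $\sum_jW_j^\sigma\le M\log M$ with probability at least $1-c/\log M$. We work on this event. Then $W_j\le(M\log M)^{1/\sigma}\le c/h$ for all $j$. Every factor of $W_j$ exceeds $2$, so each $j$ has at most $c\log M$ neighbors.

The Dirichlet kernel of degree $\lceil2\pi/h\rceil$, normalized to equal $1$ at the origin, has modulus at most $1/2$ for $h/2\le|t|\le\pi$. Taking a power and a tensor product, we obtain $\psi\in\mathbb H^d_{c(\log M)/h}$ with

$$\psi(\mathbf 0)=1,\qquad\|\psi\|=1,\qquad|\psi(\mathbf y)|\le M^{-4}\quad\text{for }|\mathbf y|\ge h/2.$$

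Let $\nu=\lceil1/h\rceil$, so that $\nu h\le\pi/2$. For each neighbor $i$ of $j$, let $l=l(i,j)$ be a coordinate in which $|\mathbf p_i-\mathbf p_j|$ is attained. Define

$$\Psi_j(\mathbf y)=\psi(\mathbf y-\mathbf p_j)\prod_{i\text{ neighbor of }j}\frac{\sin(\nu(\mathbf y-\mathbf p_i)_l)}{\sin(\nu(\mathbf p_j-\mathbf p_i)_l)}.$$

This polynomial has degree at most $c(\log M)/h$. It equals $1$ at $\mathbf p_j$, and vanishes at the neighbors of $j$. Each denominator has modulus at least $|\mathbf p_i-\mathbf p_j|/(2h)$, so

$$|\Psi_j(\mathbf y)|\le W_j|\psi(\mathbf y-\mathbf p_j)|.$$

It follows that $\sum_{j\ne i}|\Psi_j(\mathbf p_i)|\le cM^{-3}/h\le1/2$. Hence the matrix $[\Psi_j(\mathbf p_i)]$ has an inverse of $\ell^\infty$ operator norm at most $2$.

The points $\mathbf p_j$ at distance less than $h/2$ from a given $\mathbf y$ are mutual neighbors. There are at most $c\log M$ of them, and so $\sum_j|\Psi_j(\mathbf y)|\le c(\log M)/h$.

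Put $\Lambda=C(\log M)/h\le CM^{1/d}(\log M)^2$. We have shown that any values of modulus at most $\rho$ at the points $\mathbf p_j$ are interpolated by an element of $\mathbb H_\Lambda^d$ of norm at most $\Lambda\rho$.

Now let $f$, $\epsilon$, and the labels be given. Choose $P\in\mathbb H^d_{1/\epsilon}$ with $\|f_s-P\|\le c\epsilon$. Apply Lemma 5.2 with $v=s$, $\rho=\epsilon/\Lambda$, and the intervals $P(\mathbf p_j)+[-\rho,\rho]$. This gives all the other constituents, with degrees at most $c\Lambda/\epsilon$ and errors at most $c\epsilon$. It also gives numbers $t_j$ with $|t_j-P(\mathbf p_j)|\le\rho$ that produce the outputs $y_j$.

Let $T_s$ be the sum of $P$ and the interpolant of the values $t_j-P(\mathbf p_j)$. Then $T_s(\mathbf p_j)=t_j$, and $\|f_s-T_s\|\le c\epsilon+\Lambda\rho\le c_1\epsilon$. This proves (3.4) and (3.5). ∎

## 6 Conclusions and open problems

To fit noise, a compositional network must preserve the identity of the data points, even when the target function discards it. For separated data, we have determined the worst-case cost of doing so in terms of the graph, the separation, and the noise level. For random data, amplification by the upper nodes makes the closest pairs harmless. Like the deep interpolation theorem of [9], these are existence results whose constructions use the constituents of the target. They say nothing about what a training algorithm finds.

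One open problem is to close the logarithmic gap in Corollary 3.1(a). Another concerns the sources, whose degrees in Theorem 3.1 depend on the separation of the projected data. We do not know the sharp exponents when these degrees too must be bounded in terms of $\eta(\mathcal C)$ and $\epsilon$ alone.

Finally, Theorem 4.1 gives a nearly optimal number of coefficients when some source has the largest in-degree. What is the least degree for random data on an arbitrary graph, and is it again given by a capacity?
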